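# Bootstrapping Skills Can Collapse under Exponentially Small Unbiased Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A large Markov Decision Process (MDP) is often solved by improving one part of the policy at a time and re-evaluating the whole policy after each change. Learning Skills via Bootstrapping (LSB) does this with one skill for each of $m$ classes of states. With exact updates it never loses value. We show that tiny random errors can make it lose nearly all of its value.

For every discount factor $\gamma>1/2$ and every constant step size, we construct MDPs with $m$ states and a bounded number of actions on which the following happens. An agent greedily improves each state that it visits, using exact action values plus independent zero-mean noise of size $2^{-\Omega(m)}$. Its long-run average value is then close to $0$ at a state whose optimal value is $1/(1-\gamma)$, even if it starts from an optimal policy. The states of these MDPs are visited at very unequal rates. Under the round-robin order of the original algorithm, with full steps and a suitable numbering of the states, bounded noise of size $m^{-\Omega(1)}$ causes the same collapse.

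Conversely, for learners with uniformly bounded error, we prove loss bounds that do not grow with $m$ in three cases: $\gamma<1/2$, a uniformly random order (in expectation), and round robin with bounded transition densities.

## 1 Introduction

Reinforcement Learning (RL) algorithms rarely improve a policy everywhere at once. They improve it at one state, or on one region, and let the value function catch up. With exact computations this is safe in any order, because no step lowers the value of any state. This principle underlies generalized policy iteration [Sutton and Barto, 2018] and on-line policy iteration [Bertsekas, 2021].

*Skills:* Mankowitz, Mann and Mannor [2015] apply the principle to a partition of the state space. Their algorithm, LSB, retrains one skill at a time against the current values of the others. If each skill is learned with error at most $\eta$, they bound the limiting loss by $m\eta/(1-\gamma)^2$, where $m$ is the number of skills. They read the factor $m$ as a cost of fine partitions, although it mattered little in their experiments. The factor comes from adding up worst-case errors, so one might expect it to disappear when errors are independent and unbiased. Do accurate, unbiased local learners add up to an accurate global learner?

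*Error propagation:* Earlier results leave this question open for three reasons. (1) The classical bound $\eta/(1-\gamma)^2$ and its refinements assume that the whole policy is replaced at once [Bertsekas and Tsitsiklis, 1996; Scherrer, 2014]. (2) The examples that attain this bound use errors chosen by an adversary [Scherrer and Lesner, 2012]. (3) The known failures of asynchronous policy iteration rely on value estimates that lag behind the policy [Williams and Baird, 1993; Chen, 2026], and LSB removes that lag by re-evaluating after every update.

**Collapse:** We show that the answer is no. Suppose that the successors of a state typically lose $x$ relative to their optimal values. Give the state several detours, each with an extra cost of almost $\gamma x$. When the state is updated, the skills behind one detour happen to be nearly flawless. The evaluation reports this correctly, and the learner takes the detour. Those skills are then retrained and return to their typical quality, so the state now loses almost $2\gamma x$. If $\gamma>1/2$, the loss has grown. Repeating this step naively makes the lucky events rarer and rarer. The main work is to repeat it indefinitely with a bounded number of states and actions per repetition.

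**Contributions:** **(1)** For $\gamma>1/2$, independent noise of size $\nu$ can make on-line policy improvement collapse on an MDP with $O(\log(1/\nu))$ states, for any constant step size (Theorem 1). **(2)** As a consequence, rollout-based improvement with unequal update probabilities can need exponentially many rollouts per update (Corollary 1). **(3)** For $\gamma>1/2$, LSB in its original round-robin form can collapse under bounded unbiased noise with $\mathrm{poly}(1/\nu)$ skills (Theorem 2). **(4)** For learners with bounded error, we give conditions that rule out collapse (Theorem 3). For full steps and bounded noise, these show that the threshold $1/2$ cannot be lowered and that logarithmic and polynomial sizes, respectively, are necessary.

## 2 Background

Let $M=\langle S,A,P,R,\gamma\rangle$ be an MDP with finitely many actions, expected rewards in $[0,1]$ and $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The value $V^\pi$ of every policy and the optimal value $V^*$ lie in $[0,H]$. The action values of $\pi$ are
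$$Q^\pi(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\pi(s').$$
We call $1-R(s,a)$ the *cost* of an action, and write $z^+=\max\{z,0\}$.

## 3 Skills and Noisy Learners

Fix a partition $\mathcal P_1,\dots,\mathcal P_m$ of $S$. The first two definitions restate the setting of Mankowitz et al. [2015].

**Definition 1.** A **skill** $\sigma$ for class $i$ is a stationary policy that runs until the time $\tau\ge1$ at which it leaves $\mathcal P_i$. Given a bounded function $V$, the **Skill MDP** for class $i$ pays $V$ on exit. For $s\in\mathcal P_i$, the value of $\sigma$ and the optimal value in the Skill MDP are
$$T_\sigma V(s)=\mathbb E\Big[\sum_{k<\tau}\gamma^kR(s_k,a_k)+\gamma^\tau V(s_\tau)\Big],\qquad TV(s)=\sup_\sigma T_\sigma V(s).$$

**Definition 2.** A learner has **error at most $\eta$** if, given $i$ and $V$, it always returns a skill with $T_\sigma V\ge TV-\eta$ on $\mathcal P_i$.

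In our negative results every class is a single state, and only a state whose actions are all identical may have a self-loop. A skill is then an action, and solving a Skill MDP means maximizing $Q^\pi(s,\cdot)$.

**Definition 3.** Let $Z$ be a random variable with a bounded density and $\mathbb E|Z|<\infty$. The **noisy learner** with noise level $\nu>0$ and step size $\alpha\in(0,1]$ keeps scores $\hat Q$, initially in $[0,H]$. To update state $s$ under the current policy $\pi$, it sets
$$\hat Q(s,a)\leftarrow(1-\alpha)\hat Q(s,a)+\alpha\big(Q^\pi(s,a)+\nu Z_a\big)\quad\text{for all }a,\tag{1}$$
where the $Z_a$ are fresh independent copies of $Z$. It returns $\arg\max_a\hat Q(s,a)$.

Centered Gaussian, uniform and Gumbel noise all qualify. With $\alpha=1$, Gumbel noise draws the new action from a softmax with temperature $\nu$. With $\alpha=1$ and $|Z|\le1$, the learner has error at most $2\nu$.

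## 4 The LSB Algorithm and Its Update Order

> **Algorithm 1: LSB with a general order**
>
> 1. Start with one skill per class. Let $V_0$ be the value of the resulting policy.
> 2. For $t=1,2,\dots$:
>    - Choose a class $i_t$.
>    - **Skill Update:** give $i_t$ and $V_{t-1}$ to the learner, and install the skill that it returns.
>    - **Policy Evaluation:** compute the exact value $V_t$ of the new policy.

We consider three orders. In **round robin**, which is the original LSB, each *sweep* updates classes $1,\dots,m$ in turn. In an **independent order**, $i_t=i$ with probability $p_i>0$, independently of the past. In the **on-line order**, for single-state classes, an agent updates the state that it occupies, takes the new action there, and moves on. The on-line order involves no schedule beyond the dynamics of the MDP.

## 5 Analysis of LSB

Our main result is that exponentially small noise can remove nearly all of the value.

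**Theorem 1.** Fix $\gamma\in(1/2,1)$, $\alpha\in(0,1]$, $\varepsilon>0$ and a noise law as in Definition 3. There is a constant $C$ such that, for every sufficiently small $\nu>0$, there is an MDP with at most $C\log(1/\nu)$ states, at most $C$ actions and a state $s^*$ with the following property. The optimal value is $V^*\equiv H$, but from any initial policy and scores, the noisy learner in the on-line order satisfies
$$\limsup_{t\to\infty}\ \frac1t\sum_{u=1}^t\mathbb E\,V_u(s^*)\le\varepsilon .$$
Every state is updated infinitely often, almost surely. The same conclusions hold for a suitable independent order.

The proof, given in the appendix, has three parts. (1) We build a layered MDP in which the largest possible loss grows geometrically from layer to layer (Lemma 1). (2) We show that this loss is nearly attained when each state chooses its action from independent samples of the lower layers (Lemma 2). (3) We show that the algorithm behaves in this way when lower layers are visited much more often than higher ones (Lemma 3).

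Ordinary sampling error is enough to supply the noise.

**Corollary 1.** Fix $\gamma$, $\alpha$ and $\varepsilon$ as above. Suppose that observed rewards carry independent standard Gaussian noise. Replace $Q^\pi(s,a)+\nu Z_a$ in (1) by the average return of $\ell$ independent untruncated rollouts that take $a$ and then follow $\pi$. For every large $\ell$, the collapse of Theorem 1 occurs under an independent order on an MDP with $O(\log\ell)$ states and $O(1)$ actions.

Thus $2^{\Omega(m)}$ rollouts per update can be necessary. If all states are updated simultaneously with $\alpha=1$, the classical bound and a union bound show that $\mathrm{poly}(H,1/\varepsilon)\log(m|A|)$ rollouts per action suffice.

Updating all states equally often does not by itself prevent collapse.

**Theorem 2.** Fix $\gamma\in(1/2,1)$ and $\varepsilon>0$. Let $\alpha=1$ and let $Z$ be bounded. There is a constant $C$ such that, for every sufficiently small $\nu>0$, there is an MDP with $m\le\nu^{-C}$ numbered states, at most $C$ actions, $V^*\equiv H$ and a state $s^*$ with the following property. From any initial policy, round-robin LSB with the noisy learner satisfies
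$$\mathbb E\,V_{Km}(s^*)\le\varepsilon\qquad\text{for every }K\ge2 .$$

The next theorem gives conditions under which collapse is impossible. It applies to arbitrary partitions, including partitions of continuous state spaces.

**Theorem 3.** Let the learner have error at most $\eta$.

**(a)** In any order, if the first $t$ updates contain $K$ disjoint intervals that each update every class, then
$$\|V^*-V_t\|_\infty\le\eta H\sum_{k=0}^m(\gamma H)^k+\gamma^KH .$$
For $\gamma<1/2$, the first term is at most $\eta/(1-2\gamma)$.

**(b)** In an independent order, for every state $s$,
$$\mathbb E\,[V^*(s)-V_t(s)]\le\frac{p_{\max}}{p_{\min}}\,\eta H^3+\Big(1-\frac{p_{\min}}H\Big)^tH .$$

**(c)** In round robin, with $m_{\rm eff}=\sum_i\sup_{s,a}P(\mathcal P_i|s,a)\le m$,
$$\|V^*-V_{Km}\|_\infty\le m_{\rm eff}\,\eta H^2+\gamma^KH .$$

Take $\alpha=1$ and bounded noise. Part (a) shows that collapse under arbitrarily small noise is impossible for $\gamma<1/2$. It also shows that $\Omega(\log(1/\nu))$ states are necessary, so the size in Theorem 1 is optimal up to the constant. Part (b) shows that an independent order must have very unequal probabilities to collapse. Part (c) shows that Theorem 2 needs $\Omega(1/\nu)$ states.

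Part (c) also sharpens the bound of Mankowitz et al. If every $P(\cdot|s,a)$ has density at most $\kappa$ with respect to one probability measure, then $m_{\rm eff}\le\kappa$ for every partition. For such dynamics, refining the partition does not increase the amplification bound.

## 6 Discussion

We have shown that exact evaluation and accurate, unbiased local learners do not make piecewise policy improvement reliable. Nothing in our examples adapts the errors to the run, and the failure persists in the long run. Mankowitz et al. update skills one at a time so that each can depend on the others. For robustness, this turns out to be the riskier choice, since simultaneous updates obey a bound that does not depend on $m$.

Several ingredients have precedents. Balcan, Blum and Mansour [2009] show that small adversarial perturbations can drive best-response dynamics in potential games to much worse states. Selecting a lucky alternative is a form of maximization bias [Thrun and Schwartz, 1993]. Above our first layer, however, the luck lies in the true current values, so a more accurate critic does not remove it. The product law in our proof resembles the sampling equilibrium of Osborne and Rubinstein [1998], and we reach it by a separation of time scales [Borkar, 1997]. The discount factor $1/2$ also appears in convergence results for optimistic policy iteration; see Chen [2026]. Oren et al. [2026] study improvement through Skill-MDP-like subproblems, and prove convergence of a regularized update when the evaluation noise vanishes. Our noise level is fixed.

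Our constructions have limitations. The constants $C$ are very large, so the results rule out guarantees and do not predict behavior on typical benchmarks. The MDP depends on $\nu$. In Theorem 1 it has very small transition probabilities, and $s^*$ is rarely visited. The negative results do not cover decreasing step sizes, rules that switch only when an improvement is certified [Weisz et al., 2022], or the modified evaluation of Bertsekas and Yu [2012]. We leave open the case $\gamma=1/2$, and the case where states are updated in proportion to their discounted occupancy.

## A Appendix

### A.1 The layered MDP

Assume $\varepsilon<1$. We choose the following constants, none of which depends on $\nu$.

1. Take $\delta\in(0,1/(6H)]$ with $\lambda:=(2-4\delta)\gamma>1$. Let $\varphi(x)=\min\{\lambda x,\,1+\gamma x\}$. This map is concave and increasing, and $\varphi(x)\ge x$ on $[0,H]$. Its iterates converge to $H$ from every $x\in(0,H]$.
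2. Let $y=(H-\varepsilon/2)/2$. Take $j\ge1$ with $\gamma^j\le1/2$ and $\varphi^{j}(\gamma y)\ge2y$, where $\varphi^j$ is the $j$-fold iterate.
3. Let $\theta=\min\{\delta/(10H),\ \varepsilon/(20H^2)\}$ and $W=\lceil64H/(\delta^2\theta)\rceil$.

A further constant $N$ is chosen in each proof.

**States.** Level $0$ is a single cost-free state $z_0$, the *hub*. Levels $1,2,\dots$ are divided into *stages*. Each stage consists of one *reset* level with $j$ *amplifier* levels above it. Each level $k\ge1$ also contains a corridor state $z_k$, whose actions all move to $z_{k-1}$ at no cost. Statements about the states of a level refer to its reset or amplifier states.

**Actions.** A *group* is a set of $W$ states of one level. Moving to a group means moving to a uniformly random member. A state at level $k$ has actions $0,\dots,N$, and the groups that it uses are disjoint.

- Each of the *detours* $1,\dots,N$ costs $d_k^+$ and moves to a group at level $k-1$. For $k=1$ it moves to the hub.
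- At an amplifier, action $0$ costs nothing and moves to one more group at level $k-1$.
- At a reset, action $0$ costs $(-d_k)^+$ and moves to $z_{k-1}$.

Within a stage no group is shared, so each stage is a forest whose leaves are resets.

Put $x_0=0$ and $x_k=d_k^++\gamma x_{k-1}$. The *margins* $d_k$ are *admissible* if $\underline d_k\le d_k\le1$, where
$$\underline d_k=\begin{cases}\min\{1,(1-4\delta)\gamma x_{k-1}\}&\text{at amplifier levels,}\\-2\delta\gamma x_{k-1}&\text{at reset levels.}\end{cases}$$

Let $X^\pi(s)$ and $X^\pi(s,a)$ be the expected discounted costs incurred before reaching the hub. The second depends only on the actions of $\pi$ at lower levels. Every path from level $k$ reaches the hub in exactly $k$ steps, so
$$Q^\pi(s,a)=H-X^\pi(s,a)-\gamma^k\big(H-V^\pi(z_0)\big).\tag{2}$$
The last term is the same for all actions and never affects a choice. Also, $V^\pi(s)\le H-X^\pi(s)$.

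A reset is *clean* if it plays action $0$. An amplifier is clean if it plays action $0$ and that action's group is clean. A group is clean if all of its members are. Cleanliness depends only on the state's own tree within its stage. This is the purpose of the resets: they keep the probability of being clean bounded below at every level.

**Lemma 1.** For admissible margins:

1. All costs lie in $[0,1]$, and $V^*\equiv H$. Every path from level $k$ to the hub has discounted cost at most $x_k\le H$.
2. We have $\gamma^ix_{k-i}\le x_k$ and $\sum_{i=0}^k\gamma^ix_{k-i}\le2Hx_k$.
3. Every path that the policy can take from a clean state at level $k$ costs at most $2\delta x_k$. At the top of a stage it costs at most $\delta x_k$.
4. If $d_1>0$, then $x_k\ge H-\varepsilon/2$ at the top of every stage from stage $1+\lceil\log_2(H/d_1)\rceil$ on.

*Proof.* Since $d_k\le1$, we have $x_k\le H$. The cost of action $0$ at a reset is at most $2\delta\gamma x_{k-1}\le2\delta x_k\le\min\{1,x_k\}$. Every state has a cost-free action. Part 1 follows by induction.

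At every level $x_k\ge\gamma x_{k-1}$, and at amplifier levels $x_k\ge\varphi(x_{k-1})\ge x_{k-1}$. At most $\lceil i/2\rceil$ of any $i$ consecutive levels are resets. Hence $\gamma^ix_{k-i}\le\gamma^{\lfloor i/2\rfloor}x_k$, which gives part 2.

A clean state $i$ levels above its reset level pays at most $\gamma^i\,2\delta x_{k-i}\le\gamma^i\,2\delta x_k$. Since $\gamma^j\le1/2$, part 3 follows.

The top of the first stage has $x_k\ge d_1$. Each later stage takes $x$ to at least $\varphi^j(\gamma x)$. This function is concave and increasing, vanishes at $0$, and is at least $2y$ at $y$. It is therefore at least $\min\{2x,2y\}$, which gives part 4. ∎

### A.2 Proof of Theorem 1

Let each stage consist of $NW$ trees, and divide their roots into $N$ groups. All resets of the next stage use these same $N$ groups. Each stage then has a bounded number of states. Let $s^*$ be a root of the last stage.

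Put $w_b=\alpha(1-\alpha)^{b-1}$ for $b\ge1$. We define a **product law** $\mu$ on deterministic policies, from the lowest level up. The actions at different states are independent, and the action at $s$ is distributed as
$$\arg\min_a\ \sum_{b\ge1}w_b\big(X^{\pi_b}(s,a)-\nu Z_{a,b}\big).\tag{3}$$
Here $\pi_1,\pi_2,\dots$ are independent samples of $\mu$ on the lower levels, and the $Z_{a,b}$ are independent copies of $Z$. We call $\sum_bw_bX^{\pi_b}(s,a)$ the *averaged cost* of $a$. The variables $\xi_a=\sum_bw_bZ_{a,b}$ are independent, identically distributed, and have a density.

Take $B\ge1$ with $(1-\alpha)^B\le\delta$, and set
$$q_0=\theta,\qquad q_i=\theta\,q_{i-1}^{W(B+1)},\qquad N=\big\lceil4/(\theta q_j^{WB})\big\rceil .$$
Since $1/(N+1)<\theta$, there is a $c>0$ with $\Pr(\xi_0+c>\max_{1\le a\le N}\xi_a)=\theta$. Assume $c\nu\le1/2$.

**Lemma 2.** There are admissible margins with $d_1\ge c\nu$ such that every state $s$ at level $k$ satisfies $\mathbb E_\mu X(s)\ge(1-2H\theta)x_k$.

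*Proof.* We choose the margins level by level and maintain two properties:

- each state plays action $0$ with probability at most $\theta$;
- a state $i$ levels above its reset level is clean with probability at least $q_i$.

By symmetry, all states of one level have the same law.

**Mean and concentration.** Suppose the two properties hold up to level $k$, and let $\Delta_k=x_k-\mathbb E_\mu X(s)$ for $s$ at level $k$. The action at $s$ is independent of the lower levels, so $\Delta_k\le\theta x_k+\gamma\Delta_{k-1}$. Lemma 1(2) gives
$$\Delta_k\le2H\theta x_k\le\delta x_k/2 .$$
This proves the stated bound on the mean.

Let $Y$ be the average of $X$ over a group at level $k$. We use the Efron–Stein inequality [Steele, 1986]: if $Y$ is a square-integrable function of independent variables, and $Y^{(s)}$ results from resampling variable $s$, then $\operatorname{Var}Y\le\frac12\sum_s\mathbb E(Y-Y^{(s)})^2$.

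Let $v(s)$ be the probability that the policy visits $s$ from a uniform member of the group. Then $v(s)\le1/W$, and $v$ sums to at most $1$ on each level. Resampling the action of a state $s$ at level $k-i$ changes $Y$ by at most $v(s)\gamma^ix_{k-i}$. Therefore
$$\operatorname{Var}Y\le\frac1{2W}\sum_i(\gamma^ix_{k-i})^2\le\frac{Hx_k^2}W .$$
The average $\bar Y=\sum_bw_bY(\pi_b)$ has the same mean and no larger variance. Chebyshev's inequality gives
$$\Pr\big(\bar Y<(1-\delta)x_k\big)\le\frac{4H}{\delta^2W}\le\frac\theta{16}.\tag{4}$$

**Choosing the margin.** Now suppose the two properties hold below level $k$. Let $p(d)$ be the probability that (3) selects action $0$ at level $k$ when the margin is $d$. This function is continuous and nondecreasing. We claim that $p(\underline d_k)<\theta$.

Call a detour *lucky* if its group is clean in each of $\pi_1,\dots,\pi_B$. At level $1$, call every detour lucky. The detours use disjoint trees, so they are lucky independently, each with probability at least $q_j^{WB}$. The samples after the first $B$ have total weight at most $\delta$. At margin $\underline d_k$, Lemma 1 gives the following.

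- At a reset, a lucky detour has averaged cost at most $2\delta\gamma x_{k-1}$, which is the cost of action $0$.
- At an amplifier, a lucky detour has averaged cost at most $\underline d_k+3\delta\gamma x_{k-1}\le(1-\delta)\gamma x_{k-1}$. By (4), action $0$ has at least this averaged cost, except with probability at most $\theta/16$.

Outside this exception, action $0$ can win only if $\xi_0$ exceeds $\xi_a$ for every lucky $a$. Hence
$$p(\underline d_k)\le\frac\theta{16}+\mathbb E\frac1{1+\#\text{lucky}}\le\frac\theta{16}+\frac1{(N+1)q_j^{WB}}<\theta .$$
Let $d_k$ be the largest $d\in[\underline d_k,1]$ with $p(d)\le\theta$. The first property then holds at level $k$. At level $1$ we have $p(c\nu)=\theta$, so $d_1\ge c\nu$.

**Cleanliness.** If $d_k<1$, then $p(d_k)=\theta$. If $d_k=1$, every detour costs at least $1$. At a reset, action $0$ is then free, so $p(1)\ge\theta$. At an amplifier $i$ levels above its reset level, the group of action $0$ is clean in $\pi_1,\dots,\pi_B$ with probability at least $q_{i-1}^{WB}$. On that event, action $0$ has averaged cost at most $3\delta H\le1/2\le1-c\nu$. So $p(1)\ge\theta q_{i-1}^{WB}$.

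In all cases, a reset is clean with probability at least $\theta$. By independence, an amplifier is clean with probability at least $\theta q_{i-1}^{WB}\cdot q_{i-1}^W=q_i$. ∎

It remains to specify the hub. List all other states as $s_1,\dots,s_n$ in order of nondecreasing level. Every action at the hub moves to $s_k$ with probability proportional to $\rho^k$, where $\rho\le1/2$. Neither $X$ nor $\mu$ depends on $\rho$. For the independent order, we draw the hub with probability $1/2$ and otherwise draw $s_k$ with the same probabilities. Updates of the hub change no values.

**Lemma 3.** For every $\zeta>0$ there is a $\rho>0$ such that, in either order, the policy $\pi^{(u)}$ after $u$ updates satisfies
$$\liminf_{t\to\infty}\frac1t\sum_{u=1}^t\mathbb E\,X^{\pi^{(u)}}(s^*)\ge\mathbb E_\mu X(s^*)-\zeta .$$

*Proof.* In the on-line order, a *letter* $k$ is a move from the hub to $s_k$ together with the descent back to the hub. In the independent order, it is a draw of $s_k$. The letters are independent and identically distributed. A letter $k$ first updates $s_k$. Apart from the hub, it can then update only states of smaller index, each at most once. We attach to every letter, in advance, an independent noise vector for each state.

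**Good words.** Fix an integer $J\ge1$. Every word of letters is *$0$-good*. A word $g$ is *$k$-good* if both of the following hold:

- the last $J$ of its letters that are at least $k$ exist and all equal $k$;
- $g$ and the prefixes $g_1,\dots,g_J$ that end just before those letters, most recent first, are all $(k-1)$-good.

For a $k$-good word we define reference actions $\omega_k(g)$ on $s_1,\dots,s_k$. On the first $k-1$ states they are $\omega_{k-1}(g)$. At $s_k$, the reference action minimizes
$$\sum_{b=1}^Jw_b\big(X^{\omega_{k-1}(g_b)}(s_k,a)-\nu Z_{a,b}\big),\tag{5}$$
where $Z_{\cdot,b}$ is the noise for $s_k$ attached to the letter that follows $g_b$.

By induction, $\omega_k(g)$ uses only noise attached to letters after the last letter greater than $k$. Consequently, $\omega_{k-1}(g),\omega_{k-1}(g_1),\dots,\omega_{k-1}(g_J)$ and the $Z_{\cdot,b}$ use disjoint noise. So, given an $n$-good word, $\omega_n(g)$ has exactly the product law $\mu_J$ obtained by truncating (3) to $J$ terms. The MDP is finite and ties in (3) have probability zero, so $\mu_J\to\mu$ as $J\to\infty$.

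**Agreement with the algorithm.** In a $k$-good word, the $J$ letters above are the last $J$ updates of $s_k$. Just before them, any two scores at $s_k$ differ by at most
$$\Xi=H+2\nu\sum_r(1-\alpha)^{n_r}\sum_a|Z^{(r)}_a| .$$
Here $r$ ranges over the positions of $g_J$ that hold a letter at least $k$, the vector $Z^{(r)}$ is the attached noise for $s_k$, and $n_r$ counts the later letters $k$ in $g_J$.

Say that a *near-tie* occurs if two of the sums (5) are within $(1-\alpha)^J\Xi$ of each other. Say that $g$ *fails at $k$* if it is not $k$-good, or if a near-tie occurs anywhere in the recursion defining $\omega_k(g)$. By (1), (2) and induction, if $g$ does not fail at $k$, then the true actions at $s_1,\dots,s_k$ after $g$ are $\omega_k(g)$.

**Probability of failure.** Extend the word infinitely to the left with independent letters, which can only increase $\Xi$. Let $f_k$ be the probability that the extended word fails at $k$.

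A letter that is at least $k$ equals $k$ with probability at least $1-\rho\ge1/2$. Hence $\mathbb E\sum_r(1-\alpha)^{n_r}\le2/\alpha$, and $\mathbb E\,\Xi$ is bounded independently of $J$ and $\rho$. The latest noise $Z_{\cdot,1}$ has a bounded density and is independent of $\Xi$ and of the other terms in (5). So the probability of a near-tie at $s_k$ is at most some $\beta_J=O((1-\alpha)^J)$, uniformly in $\rho$.

Each prefix $g_b$ of the infinite word has the same law as $g$. Therefore
$$f_k\le J\rho+\beta_J+(J+1)f_{k-1},\qquad\text{so}\qquad f_n\le(J+1)^n(\rho+\beta_J).$$
Goodness is witnessed by a finite suffix. The same bound therefore holds asymptotically for the actual finite words.

An $n$-good word ends in the letter $1$, which changes no value after its first update. In the on-line order, the duration of a letter is determined by the letter and is at most $n+1$. In the independent order, durations are independent of the letters. So the long-run expected fraction of times whose current word fails at $n$ is at most $(n+1)f_n$. It follows that the left side of the lemma is at least $\mathbb E_{\mu_J}X(s^*)-2H(n+1)f_n$. Choose $J$ large, and then $\rho$ small. ∎

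*Proof of Theorem 1.* Use $1+\lceil\log_2(H/(c\nu))\rceil$ stages and the margins of Lemma 2. There are $O(\log(1/\nu))$ states and $N+1$ actions. Lemmas 1 and 2 give
$$\mathbb E_\mu X(s^*)\ge H-\varepsilon/2-2H^2\theta\ge H-3\varepsilon/5 .$$
Apply Lemma 3 with $\zeta=2\varepsilon/5$, and use $V^\pi(s^*)\le H-X^\pi(s^*)$. Every letter has positive probability, so every state is updated infinitely often. ∎

*Proof of Corollary 1.* Use the independent order and make the hub absorbing. The average return is $H-\hat X^\pi(s,a)+\nu Z_a$. Here $\hat X^\pi(s,a)$ is the average cost of the $\ell$ sampled paths, $Z_a$ is an independent standard Gaussian, and $\nu=(\ell(1-\gamma^2))^{-1/2}$.

Replace $X$ by $\hat X$ in (3) and (5). The bounds in Lemma 1 hold path by path, so the bounds on averaged costs in Lemma 2 are unchanged. Sampling adds at most $x_k^2/\ell$ to the variance used in (4). For $\ell\ge W$, this replaces $\theta/16$ by $\theta/8$, which still gives $p(\underline d_k)<\theta$. In Lemma 3, attach the random seeds of the rollouts to the letters together with the noise. The proof of Theorem 1 then applies, with $\log(1/\nu)=O(\log\ell)$. ∎

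### A.3 Proof of Theorem 2

We use the construction of A.1 with an absorbing hub and with no sharing of groups between stages either. Apart from the corridor and the hub, the MDP is one tree with root $s^*$. Number each subtree recursively: first the subtrees behind action $0$, then the root, and then the subtrees behind the detours. When a state is updated, it therefore sees the new actions behind action $0$ and the old actions behind its detours.

Let $\bar z$ be the essential supremum of $Z$, and choose $c>0$ with $\Pr(Z>\bar z-c)=\theta/4$. Choose $L$ so large that
$$\Pr\big(Z_0+c\ge\max_{1\le a\le L}Z_a\big)\le\theta/2 .$$
Assume $c\nu\le1$. Use the admissible margins $d_k=c\nu$ at resets and $d_k=\min\{1,\ c\nu+(1-4\delta)\gamma x_{k-1}\}$ at amplifiers. Clean states now have $X=0$.

All probabilities below are conditional on the policy at the start of a sweep. Given that policy, disjoint subtrees evolve independently during the sweep.

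If $X(s,0)=0$ when $s$ is updated, then action $0$ is selected whenever $Z_0>\bar z-c$. So, whatever the starting policy, a state $i$ levels above its reset level ends the sweep clean with probability at least $q_i$, where now
$$q_0=\theta/4,\qquad q_i=(\theta/4)\,q_{i-1}^W .$$
Let $f=\Pr(\mathrm{Bin}(N,q_j^W)<L)$, which decays exponentially in $N$. Choose $N\ge L$ with $2f\le\theta$ and $4(N+1)W^2f\le1$.

Every state at level $1$ is *ready*. A higher state is ready if at least $L$ of its detour groups are clean and each of its groups has at most one member that is not ready.

**Lemma 4.** From any starting policy, each state ends the sweep ready with probability at least $1-2f$.

*Proof.* We use induction on the level. Fewer than $L$ detour groups are clean with probability at most $f$. Some group has two members that are not ready with probability at most $(N+1)W^2(2f)^2\le f$. ∎

**Lemma 5.** If a state $s$ at level $k$ starts the sweep ready, then $\mathbb E\,X(s)\ge(1-4H\theta)x_k$ at the end of the sweep.

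*Proof.* Let $\Delta_k$ be the largest value of $x_k-\mathbb E\,X(s)$ over such states and starting policies, and let $\Delta_0=0$. Assume the lemma below level $k$. If $k\ge2$, the final average $Y$ of $X$ over any group of $s$ satisfies
$$\mathbb E\,Y\ge x_{k-1}-\Delta_{k-1}-x_{k-1}/W\ge(1-5H\theta)x_{k-1}\ge(1-\delta/2)x_{k-1}.$$
Its variance is at most $x_{k-1}^2/W$. So $Y<(1-\delta)x_{k-1}$ has probability at most $\theta/2$.

When $s$ is updated, at least $L$ detours cost exactly $d_k$, because their subtrees have not yet changed. At a reset, $d_k=X(s,0)+c\nu$. At an amplifier, $d_k\le X(s,0)+c\nu$, except with probability at most $\theta/2$. By the choice of $L$, action $0$ is selected with probability at most $\theta$.

The choice at $s$ is independent of the subsequent updates behind its detours. Hence
$$\Delta_k\le\theta x_k+\gamma(\Delta_{k-1}+x_{k-1}/W)\le2\theta x_k+\gamma\Delta_{k-1}.$$
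Lemma 1(2) gives $\Delta_k\le4H\theta x_k$. ∎

*Proof of Theorem 2.* Use $1+\lceil\log_2(H/(c\nu))\rceil$ stages. The tree has bounded branching and depth $O(\log(1/\nu))$, so $m\le\nu^{-C}$. Apply Lemma 4 to sweep $K-1$ and Lemma 5 to sweep $K$. This gives
$$\mathbb E\,X(s^*)\ge(1-\theta)(1-4H\theta)(H-\varepsilon/2)\ge H-\varepsilon/2-5H^2\theta\ge H-\varepsilon .\qquad∎$$

### A.4 Proof of Theorem 3

Let $D(u,t)=\sup_s(V_u(s)-V_t(s))^+$ and $E(t)=\|V^*-V_t\|_\infty$. Since $\tau\ge1$, we have $T_\sigma V-T_\sigma V'\le\gamma\sup(V-V')^+$, and the same holds for $T$.

Suppose that the last update of the class of $s$, up to time $t$, occurred at time $p$ and installed $\sigma$. Then $V_t(s)=T_\sigma V_t(s)$. For any $U$ with $U\le TU$, compare $TU$, $TV_{p-1}$, $T_\sigma V_{p-1}$ and $T_\sigma V_t$ in turn. This gives
$$U(s)-V_t(s)\le\gamma\sup(U-V_{p-1})^++\eta+\gamma D(p-1,t).\tag{6}$$
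Both $U=V^*$ and $U=V_u$ qualify.

**Part (a).** If the class of $s$ is not updated in $(u,t]$, then $V_u(s)-V_t(s)\le\gamma D(u,t)$. Together with (6), this shows for $t>u$ that
$$D(u,t)\le\eta+\gamma D(u,p-1)+\gamma D(p-1,t)\tag{7}$$
for some $p\in(u,t]$ that is the last update of its class.

Let $b_0=0$ and $b_k=H(1+\gamma b_{k-1})$, so that $b_k=1+\gamma b_k+\gamma b_{k-1}$. Call an interval *headed* if the class of its first update is not updated again within it. We claim that $D\le\eta b_k$ on headed intervals that update at most $k$ classes, by induction on the length.

- If $p=u+1$, then (7) gives $D(u,t)\le\eta H\le\eta b_k$.
- Otherwise both subintervals in (7) are shorter and headed, and the second updates at most $k-1$ classes. So $D(u,t)\le\eta(1+\gamma b_k+\gamma b_{k-1})=\eta b_k$.

For an arbitrary interval, $(p-1,t]$ is still headed. Induction on the length gives $D(u,t)\le\eta b_{m+1}$.

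We now prove $E(t)\le\eta b_{m+1}+\gamma^KH$ by induction on $K$. For $K=0$, use $E(t)\le E(0)+D(0,t)$. For $K\ge1$, the last update $p$ of every class is preceded by at least $K-1$ of the given intervals. So (6) with $U=V^*$ gives
$$E(t)\le\gamma(\eta b_{m+1}+\gamma^{K-1}H)+\eta+\gamma\eta b_m=\eta b_{m+1}+\gamma^KH .$$
Finally, $b_{m+1}=H\sum_{k=0}^m(\gamma H)^k$. For $\gamma<1/2$, this is at most $H/(1-\gamma H)=1/(1-2\gamma)$.

**A one-update inequality.** Let $i=i_t$, and let $N_t(s)$ be the expected discounted number of times that the new policy, run from $s$, starts skill $i$. At the level of skills, the Bellman residual of $V_{t-1}$ under the new policy is zero outside $\mathcal P_i$ and at least $TV_{t-1}-V_{t-1}-\eta$ on $\mathcal P_i$. The difference $V_t-V_{t-1}$ is the expected discounted sum of these residuals. Since $TV_{t-1}\ge V_{t-1}$,
$$V_t-V_{t-1}\ge\mathbf 1_{\mathcal P_i}\,(TV_{t-1}-V_{t-1})-\eta N_t .\tag{8}$$

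**Part (b).** Let $h_i(s)=\mathbb E\,\gamma^{\tau_i}$, where $\tau_i\ge0$ is the first time that the old policy is in $\mathcal P_i$. The old and new policies agree before that time, so $N_t\le Hh_{i_t}$. The finite first-visit times of different classes are distinct, so $\sum_ih_i\le H$. Averaging (8) over $i_t$ gives
$$\mathbb E[V_t-V_{t-1}\mid\text{past}]\ge p_{\min}(TV_{t-1}-V_{t-1})-p_{\max}\eta H^2 .$$

Let $G$ be the discounted exit kernel of a fixed optimal policy. It is nonnegative with mass at most $\gamma$, and $TV\ge V^*-G(V^*-V)$. Hence $e_t=\sup_s\mathbb E[V^*(s)-V_t(s)]$ satisfies
$$e_t\le(1-p_{\min}/H)\,e_{t-1}+p_{\max}\eta H^2 .$$
Iterating from $e_0\le H$ proves (b).

**Part (c).** We have
$$N_t\le\mathbf 1_{\mathcal P_{i_t}}+\gamma H\sup_{s,a}P(\mathcal P_{i_t}|s,a).$$
In round robin, an interval of at most $m$ updates involves distinct classes. Summing (8) over it gives $D\le\eta(1+\gamma Hm_{\rm eff})\le\eta Hm_{\rm eff}$, because $m_{\rm eff}\ge1$.

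Thus $E(t)\le H+\eta Hm_{\rm eff}$ for $t<m$. For $t\ge m$, (6) gives
$$E(t)\le\eta+\gamma\eta Hm_{\rm eff}+\gamma\max_{t-m\le u<t}E(u)\le\eta Hm_{\rm eff}+\gamma\max_{t-m\le u<t}E(u).$$
By induction, $E(t)\le m_{\rm eff}\,\eta H^2+\gamma^{\lfloor t/m\rfloor}H$. ∎
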